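# Sliding needles, corank, and the limits of the Lipschitz maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend Sussmann's maximum principle for the separation of a reachable set from a target described by an approximating multicone, such as the Clarke or Mordukhovich cone of an arbitrary closed set. For Lipschitz systems, we show that needle variations on finitely many intervals suffice, so that variations on measurable sets are not needed. If the reference trajectory has corank at most one, the principle also holds when the non-reference fields are merely continuous in the state and the reference field is Lipschitz up to a higher-order remainder. In any corank, if the reference field is Lipschitz and the others have a concave modulus of continuity $\omega$, the absence of multipliers forces a contact of explicit order between the two sets. For every non-Lipschitz $\omega$, examples of corank two show that this order is optimal for the Mordukhovich cone, and that the principle can fail even for the Clarke cone.

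*Key words:* Pontryagin Maximum Principle, set separation, transversality, needle variations, corank

## 1 Introduction

Proofs of the finite-dimensional Pontryagin Maximum Principle (PMP, cf. [12]) come in two families, which Sussmann [16] calls Type T and Type L. Type T proofs rest on Brouwer's theorem and tolerate rough dynamics. Following an idea of Łojasiewicz, one needs Lipschitz continuity or differentiability only for the reference vector field, and the other fields may be merely continuous (cf. Sussmann [13,14], and also Arutyunov-Vinter [2]). The target, however, must have a Boltyanskii approximating cone or a similar approximation. Type L proofs (cf. Clarke [6,7], Ioffe [9], Mordukhovich [10], Vinter [17]) obtain the adjoint covector as a limit. They accept any closed target and yield its Mordukhovich normal cone. In exchange, they impose Lipschitz conditions on the competing fields and modify the control on general measurable sets.

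The main result of [16], Theorem 5.1 there, is a Type L principle for set separation. Its target is described by a "WDC approximating multicone," a notion that includes the Clarke and Mordukhovich cones. Its hypothesis (H7) makes every field of the system Lipschitz, and its hypothesis (H9) makes variations on all small measurable sets admissible.

The two kinds of hypotheses cannot be combined freely. Bressan [5] found two separated sets in $\mathbb R^4$ such that a Boltyanskii cone of one is strongly transversal to the Clarke cone of the other. Sussmann [15] deduced that Type T principles allowing a non-Lipschitz reference field can fail for the Clarke normal cone. Recently, Motta, Palladino and Rampazzo [11] gave conditions on the target under which its Clarke cone can be used in Type T arguments.

Here we keep the general targets of [16] and ask how much Type T generality is possible for the system. Our main result, Theorem 5.1 below, gives three answers.

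1. For Lipschitz systems, (H9) is not needed to obtain multipliers. Needles on finitely many intervals suffice, although the dynamics is only measurable in time. For example, the admissible controls may be the piecewise constant ones.
2. If the reference trajectory has *corank at most one*, (H7) can be dropped as well. The non-reference fields need only be continuous in the state, and the reference field need only be Lipschitz up to a continuous remainder of higher order. For smooth data, the corank is the dimension of the space of terminal covectors along whose adjoint solutions the Hamiltonian does not depend on the control.
3. In any corank, suppose that the reference field is Lipschitz and the others have a concave modulus $\omega$. If there is no multiplier, then at every small scale $s$ the reachable set comes within $C\rho_\omega(Cs)$ of the target, where $\rho_\omega(s)=\inf\{r>0:s\omega(r)\le r\}$.

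Theorem 5.4 shows that the last two answers are sharp. For every non-Lipschitz modulus, there is a system of corank two, with zero reference field, for which the PMP fails with the Clarke cone. With the Mordukhovich cone of a second target, the order of contact in item 3 is attained.

Theorem 5.1 contains both [16, Theorem 5.1] and the known first-order principle of Łojasiewicz type with a Boltyanskii cone (cf. Remark 5.2). We do not treat state constraints or high-order variations.

The proof has two main steps. The first is to *slide* all the needles in time, adjusting their lengths so that a Lipschitz model of the endpoint map stays on the target. Some slide puts all the switching times in a set where the model is exact. The second applies in corank one. There the nonsmooth part of the target has to supply only one direction, so a lifted path can replace the continuous selection that a fixed point argument would otherwise require.

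Several tools are borrowed. The open mapping lemma is a form of the usual criterion for metric regularity (cf. [8,10] and [16, Theorem 3.13]). Path lifting is familiar from Lipschitz quotient maps [4]. The model is built by Lipschitz truncation with a maximal function, as in Acerbi-Fusco [1]. The counterexample adapts the classical circle with a moving gap, a set-valued map without continuous selections (cf. [3, Chapter 1]).

## 2 Preliminaries and background

**Notations.** Vectors in $\mathbb R^n$ are columns, and covectors in $\mathbb R_n$ are rows. We write $\mathbb B(r)$ for the open ball of radius $r$ about $0$, and $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R$. If $\mathcal A$ is a set of linear maps, $\mathcal A^\varepsilon$ is its open $\varepsilon$-neighborhood in the operator norm.

**Cones.** The polar of a cone $D$ is $D^\perp=\{p:pd\le0\text{ for all }d\in D\}$. A *multicone* $\mathcal C$ is a nonempty set of cones, and $\mathcal C^\perp$ is the closure of the union of their polars.

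Let $X$ be a closed subset of a Euclidean space, with Bouligand tangent cones $T^B_qX$. The *Mordukhovich normal cone* $N_qX$ consists of the limits of covectors $p_j\in(T^B_{q_j}X)^\perp$, where $q_j\to q$ in $X$. The *Clarke tangent cone* at $q$ consists of the vectors that, for every sequence $q_j\to q$ in $X$, are limits of vectors $v_j\in T^B_{q_j}X$. Put
$$\Theta(p,q)=\max\{pv:v\in T^B_qX,\ |v|\le1\}.$$
By [16, Lemma 3.6],
$$q_j\to q\text{ in }X,\quad p_j\to p,\quad\Theta(p_j,q_j)\to0\quad\Longrightarrow\quad p\in N_qX.\tag{1}$$

**Smoothable maps and derivate containers.** Let $\mathcal A$ be a bounded set of linear maps. A map on an open set $W$ is *$\mathcal A$-smoothable* if, on every open set with compact closure in $W$, it is a uniform limit of $C^\infty$ maps with differentials in $\mathcal A$. We use three elementary facts.

- On a ball, such a map is Lipschitz with constant $\sup_{H\in\mathcal A}|H|$.
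- By mollification, a $\delta$-Lipschitz map is $\{H:|H|\le\delta\}$-smoothable.
- If $A_1$ is $\mathcal A_1$-smoothable and takes values in an open set where $A_2$ is $\mathcal A_2$-smoothable, then $A_2\circ A_1$ is $\mathcal A_2\mathcal A_1$-smoothable.

A compact set $\Lambda$ of linear maps is a *Warga derivate container* (WDC) of a possibly set-valued map $\mathcal G$ at $(0,0)$ if, for each $\varepsilon>0$, $\mathcal G$ has a selection $G$ with $G(0)=0$ that is $\Lambda^\varepsilon$-smoothable near $0$. The containers of [16, Definitions 2.1 and 2.2] have this property, since their $C^1$ approximations can be mollified.

**Approximating multicones.** Following [16], $\mathcal C$ is a *WDC approximating multicone* of $S_0\subseteq\mathbb R^n$ at $0$ if $\mathcal C=\{\lambda_0\Delta:\lambda_0\in\Lambda_0,\ \Delta\in\mathcal D\}$, where

- $K$ is a compact subset of a Euclidean space and $0\in K$;
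- $\mathcal G$ is a set-valued map defined near $K$, with $\mathcal G(K)\subseteq S_0$, and $\Lambda_0$ is a WDC of $\mathcal G$ at $(0,0)$;
- $\mathcal D$ is a set of convex cones, and each $p\in N_0K$ is nonpositive on some member of $\mathcal D$.

It follows that
$$\lambda_0\in\Lambda_0,\quad p\lambda_0\in N_0K\quad\Longrightarrow\quad p\in\mathcal C^\perp.\tag{2}$$
For closed $S_0$ there are two basic examples [16, Example 3.10]. The *Clarke multicone* has the Clarke tangent cone as its only member. The *Mordukhovich multicone* consists of the sets $\{v:pv\le0\}$ with $p\in N_0S_0$, and its polar is $N_0S_0$.

**Moduli.** A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. For small $s>0$ let
$$\rho_\omega(s)=\inf\{r>0:s\omega(r)\le r\}.$$
This function is nondecreasing and tends to $0$ with $s$. Moreover,
$$\rho_\omega(s)=s\,\omega(\rho_\omega(s))=o(s),\qquad s\omega(r)\ge r\quad\text{for }0\le r\le\rho_\omega(s).\tag{3}$$
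Since $\omega(r)/r$ is nonincreasing, $\rho_\omega(s)=0$ if and only if $\omega(r)\le r/s$ for all $r$. For $\omega(r)=r^\alpha$ with $0<\alpha<1$, we get $\rho_\omega(s)=s^{1/(1-\alpha)}$. If $\omega(r)=r\log(1/r)$ near $0$, we get $\rho_\omega(s)=e^{-1/s}$.

**Manifolds.** In [16] the state space is a $C^2$ manifold $M$, and the target lies in a $C^1$ manifold. For the latter a single chart suffices. For the former we use moving coordinates along the reference trajectory $\xi_*:[a,b]\to M$.

Choose a compatible smooth structure, a Riemannian metric, a smooth curve uniformly close to $\xi_*$, and a smooth orthonormal frame along that curve. Normal coordinates give charts $\mathbf x_t$, jointly $C^2$ on a tube around the graph of $\xi_*$. In the coordinate $\mathbf x_t(x)-\mathbf x_t(\xi_*(t))$ the reference trajectory is $0$, and a field $Y$ becomes
$$D\mathbf x_t\cdot Y+\partial_t\mathbf x_t-\tfrac{d}{dt}\mathbf x_t(\xi_*(t)).$$
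This operation preserves integrable bounds and integrable Lipschitz bounds. It acts on 1-jets by affine bijections that depend continuously on the point, so it carries Clarke generalized Jacobians to Clarke generalized Jacobians. The continuous invertible matrix $D\mathbf x_t(\xi_*(t))$ conjugates the variational equations, and it also transforms differences of fields along $\xi_*$.

Thus the intrinsic adjoint equation $\nabla_L\pi=0$ of [16] becomes $\dot\pi=-\pi L$, and the Hamiltonian inequalities are unchanged. We therefore lose nothing by working in $\mathbb R^m$ with $\xi_*\equiv0$.

## 3 Transversality, open mappings, and continuous perturbations

In this section $X$ is a closed subset of a Euclidean space, $0\in X$, and $\mathcal A$ is a nonempty compact set of linear maps from that space to another one. We assume the transversality condition
$$pH\notin N_0X\qquad\text{whenever }H\in\mathcal A\text{ and }p\ne0.\tag{4}$$

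**Lemma 3.1** *Every sufficiently small $c>0$ has the following property. Let $0<h\le c$, let $A$ be $\mathcal A^c$-smoothable on $\mathbb B(h)$, and let $q\in X\cap\mathbb B(h)$ and $y$ satisfy $|q|+|y-A(q)|/c<h$. Then there is $q'\in X$ with $A(q')=y$ and $|q'-q|\le|y-A(q)|/c$.*

*Proof.* By (1), (4) and compactness, every small $c$ satisfies
$$\Theta(pH,q')>2c\qquad\text{for }|p|=1,\ H\in\mathcal A^c,\ q'\in X,\ |q'|\le c.\tag{5}$$
Let $r=|y-A(q)|/c$, which we may assume positive. Take smooth maps $A_j$, with differentials in $\mathcal A^c$, that converge uniformly to $A$ near the closed ball of radius $r$ about $q$. Let $q_j$ minimize $q'\mapsto|y-A_j(q')|+2c|q'-q|$ on the intersection of this ball with $X$.

Then $2c|q_j-q|\le|y-A_j(q)|\to cr$, so $q_j$ is interior to the ball for large $j$. If $A_j(q_j)\ne y$, let $p$ be the unit covector in the direction of $y-A_j(q_j)$. Minimality gives $pDA_j(q_j)v\le2c|v|$ for $v\in T^B_{q_j}X$, contrary to (5). Hence $A_j(q_j)=y$ for large $j$, and any limit point of the $q_j$ will do. □

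**Lemma 3.2** *Let $c$ be as in Lemma 3.1, and let $0<h\le c$. Let $A_t$, $0\le t\le T$, be $\mathcal A^c$-smoothable on $\mathbb B(h)$, with $|A_t-A_{t'}|\le\ell|t-t'|$. Suppose that $q_0\in X$, $|q_0|+\ell T/c<h$, and $A_0(q_0)=y$. Then there is an $(\ell/c)$-Lipschitz path $q:[0,T]\to X$ with $q(0)=q_0$ and $A_t(q(t))=y$ for all $t$.*

*Proof.* Put $t_i=iT/j$. Lemma 3.1 successively gives points $q_i\in X$ with $A_{t_i}(q_i)=y$ and $|q_{i+1}-q_i|\le\ell T/(cj)$. Their piecewise affine interpolants have a uniformly convergent subsequence as $j\to\infty$. The limit lies in the closed set $X$, and it satisfies the equation by continuity. □

Lemma 3.1 does not allow perturbations that are merely continuous. They become possible when a convex factor of $X$ controls all directions but one.

**Theorem 3.3** *Let $X=K\times\mathbb R^l_+$, with $K$ closed and $l\ge1$. Let the members $H=(H',H'')$ of $\mathcal A$ take values in $\mathbb R^n\times\mathbb R$. Assume (4), and assume that some $w\in\mathbb R^n$ satisfies*
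$$H'(\{0\}\times\mathbb R^l)+\mathbb Rw=\mathbb R^n\qquad\text{for all }H\in\mathcal A.\tag{6}$$
*Then there is $\varepsilon>0$ with the following property. Let $0<h\le\varepsilon$, and let $A=(A',A'')$ be $\mathcal A^\varepsilon$-smoothable on $\mathbb B(h)$, with $A(0)=0$. Let $\mathcal Z$ be a nonempty compact convex subset of a Banach space, and let*
$$(e,\mathcal T):(X\cap\mathbb B(h))\times\mathcal Z\to\mathbb R^n\times\mathcal Z$$
*be continuous, with $|e|\le\varepsilon h$. Then some $(q,\chi)$ in its domain satisfies*
$$A'(q)+e(q,\chi)=0,\qquad\mathcal T(q,\chi)=\chi,\qquad A''(q)\ge\varepsilon h.$$

*Proof.* We may assume $|w|\le1$. Let $W_H$ be the matrix formed by the last $l$ columns of $H'$ and the column $w$. By (6) and compactness, we can choose $c\le1$ as in Lemma 3.1 and $C\ge1$ such that, for $H\in\mathcal A^c$, we have $|H|\le C$ and the right inverse $W_H^+=W_H^\top(W_HW_H^\top)^{-1}$ exists and has norm at most $C$.

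Let $\mathbf 1=(0,(1,\dots,1))$ and $\gamma=c/(8C|\mathbf 1|)$. Choose $\varepsilon>0$ so that
$$6C\varepsilon/c<\min\{\gamma,\ c/(16C)\}.\tag{7}$$
In particular $\varepsilon<c/16$.

We have $|A(\gamma h\mathbf 1)|\le ch/8$. Apply Lemma 3.1, at $q=0$, to the map $q\mapsto A(q+\gamma h\mathbf 1)$ on $\mathbb B(h/2)$. This yields $q_0\in X$ with
$$A(q_0)=(0,ch/8),\qquad|q_0|\le3h/8,$$
whose last $l$ coordinates are at least $\gamma h$. Put $T=3C\varepsilon h$. Lemma 3.2, used in both time directions, gives a continuous path $q:[-T,T]\to X$ with
$$A'(q(t))+tw=0,\qquad|q(t)-q_0|\le T/c.$$

Choose a smooth $\tilde A$ on $\mathbb B(h/2)$ with $D\tilde A\in\mathcal A^\varepsilon$ and $|\tilde A-A|\le\varepsilon h$. For $y\in\mathbb R^n$ with $|y|\le3\varepsilon h$, consider the following smooth vector field in the variables $(q,t)$. It leaves the $K$-component fixed, and its remaining $l+1$ components are $W^+_{D\tilde A(q)}y$. Follow it for unit time from $(q(t),t)$, and call the endpoint $(\hat q,\hat t)$.

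The speed is at most $T$, so the $q$-component stays within $2T/c=6C\varepsilon h/c$ of $q_0$. By (7), it stays in a compact subset of $\mathbb B(h/2)$ and its last $l$ coordinates stay positive. Hence $(\hat q,\hat t)$ is well defined and continuous in $(t,y)$. Using (7) again,
$$\hat q\in X,\qquad|\hat t-t|\le T,\qquad A''(\hat q)\ge ch/16\ge\varepsilon h.$$
Along the motion, $\tilde A'(q)+tw$ has derivative $y$. Therefore $|A'(\hat q)+\hat tw-y|\le2\varepsilon h$.

It follows that
$$(t,y,\chi)\mapsto\big(t-\hat t,\ \ y-\hat tw-A'(\hat q)-e(\hat q,\chi),\ \ \mathcal T(\hat q,\chi)\big)$$
maps $[-T,T]\times\{|y|\le3\varepsilon h\}\times\mathcal Z$ continuously into itself. Schauder's theorem gives a fixed point. There $\hat t=0$, and $(\hat q,\chi)$ has the required properties. □

## 4 Adjoint covectors and needle variations

**The system.** We consider
$$\dot\xi(t)=f(\xi(t),\eta(t),t),\qquad\xi(a)=0,\qquad t\in[a,b],$$
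in $\mathbb R^m$, with controls taking values in a set $U$. The reference control is $\eta_*$, and $\xi_*\equiv0$ is a trajectory for it. Write $f_u(x,t)=f(x,u,t)$ and $f_*(x,t)=f(x,\eta_*(t),t)$.

A field is *Carathéodory* if, on some $\mathbb B(r)\times[a,b]$, it is measurable in $t$, continuous in $x$, and bounded by an integrable function of $t$. We assume the following.

**(A1)** *$f_*$ and each $f_u$ are Carathéodory, with bounds $\kappa_*$ and $\kappa_u$.*

**(A2)** *There are a Carathéodory field $g$ and $\kappa\in L^1$ such that, for a.e. $t$, $g(0,t)=0$ and $g(\cdot,t)$ is $\kappa(t)$-Lipschitz, and*
$$\int_a^b\sup_{|x|\le r}|f_*(x,t)-g(x,t)|\,dt=o(r)\quad\text{as }r\downarrow0.$$

**(A3)** *$F$ is a Lipschitz map from a neighborhood of $0\in\mathbb R^m$ to $\mathbb R^n$, $F(0)=0$, and $\Lambda$ is a WDC of $F$ at $(0,0)$.*

If $f_*$ is integrably Lipschitz, one can take $g=f_*$. If $f_*(\cdot,t)$ is differentiable at $0$ and $|f_*(x,t)|\le\kappa(t)|x|$, one can take its linearization, by dominated convergence. For a modulus $\omega$, we will sometimes also assume:

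**(A$_\omega$)** *$g=f_*$, and $|f_u(x,t)-f_u(x',t)|\le\kappa_u(t)\,\omega(|x-x'|)$ for each $u$.*

**Adjoint covectors.** Let $L$ range over the measurable selections of the Clarke generalized Jacobian $t\mapsto\partial_xg(0,t)$. Let $P^L_{t',t}$ be the propagator of $\dot v=Lv$. We call $(\nu,\pi)$ an *adjoint pair* if $\nu\in\mathbb R_n$ and
$$\dot\pi=-\pi L,\qquad\pi(b)=\nu\lambda$$
for some such $L$ and some $\lambda\in\Lambda$. The selections form a weakly compact subset of $L^1$. By Gronwall's inequality and the Ascoli-Arzelà theorem, the adjoint pairs with $|\nu|\le1$ form a compact subset of $\mathbb R_n\times C^0([a,b],\mathbb R_m)$.

The flow maps $\phi_{t',t}$ of $g$ are defined on a common ball. They fix $0$ and are Lipschitz with constant $B_0=\exp\int_a^b\kappa$. We use Warga's differentiation theorem ([18], in the form of [16, Theorem 4.4]): *for $t<t'$, the set of all $P^L_{t',t}$ is compact and is a WDC of $\phi_{t',t}$ at $(0,0)$.*

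**Regular times.** Put $v_u(t)=f_u(0,t)-f_*(0,t)$. Let $\mathcal L$ be the set of pairs $(u,\tau)$ such that $\tau\in\,]a,b[$ is a Lebesgue point of $v_u$. The integrable functions
$$\theta_{u,j}(t)=\sup_{|x|\le1/j}|f_u(x,t)-g(x,t)-v_u(t)|,$$
defined for large $j$, tend to $0$ almost everywhere. Call $(u,\tau)\in\mathcal L$ *regular* if $\tau$ is a Lebesgue point of $\kappa_u$ and of every $\theta_{u,j}$, and $\theta_{u,j}(\tau)\to0$. For each $u$, almost every $\tau$ has this property.

From now on, $O$ and $o$ refer to $h\downarrow0$ with all previously chosen objects fixed, uniformly in the remaining variables. For a regular pair and any constant $B'$,
$$\int_\tau^{\tau+h}\kappa_u=O(h),\qquad\int_\tau^{\tau+h}\sup_{|x|\le B'h}|f_u(x,t)-g(x,t)-v_u(\tau)|\,dt=o(h).\tag{8}$$
Indeed, for each $j$ the last integrand is at most $\theta_{u,j}(t)+|v_u(t)-v_u(\tau)|$ once $h$ is small.

**Models of the endpoint map.** Fix regular pairs $(u_i,\tau_i)$, $1\le i\le k$, with $\tau_1<\dots<\tau_k$. Put $\tau_{k+1}=b$, $v_i=v_{u_i}(\tau_i)$ and $J_i=[\tau_i,\tau_i+h]$, where $h<\min_i(\tau_{i+1}-\tau_i)$. Let $\mathcal Q$ be the compact set of linear maps
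$$\mathbb R^k\ni\sigma\mapsto\sum_i\sigma_i\lambda P^L_{b,\tau_i}v_i,$$
for all $\lambda\in\Lambda$ and all selections $L$. For each $Q\in\mathcal Q$ and $\nu\in\mathbb R_n$, there is an adjoint pair $(\nu,\pi)$ with
$$\nu Q\sigma=\sum_i\sigma_i\,\pi(\tau_i)v_i.\tag{9}$$

A family $R$ of maps $R_i:\mathbb R^m\times\mathbb R\to\mathbb R^m$ is *$(\delta,h)$-small* if each $R_i$ is $\delta$-Lipschitz and $|R_i(0,0)|\le\delta h$. For such a family, define
$$x_1=0,\qquad x_{i+1}=\phi_{\tau_{i+1},\tau_i}\big(x_i+\sigma_iv_i+R_i(x_i,\sigma_i)\big),\qquad\Phi^R(\sigma)=F(x_{k+1}).\tag{10}$$

**Lemma 4.1** *There is $B\ge1$ with the following property. Given $\varepsilon>0$, let $\delta,h\in\,]0,1]$ be small enough, and let $R,R'$ be $(\delta,h)$-small. Then $\Phi^R$ is defined and $\mathcal Q^\varepsilon$-smoothable on $\mathbb B(h)$, and on that ball*
$$|x_i|\le Bh,\qquad|\Phi^R(0)|\le B\delta h,\qquad|\Phi^R-\Phi^{R'}|\le B\max_i\sup|R_i-R_i'|.$$

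*Proof.* The estimates, and with them the fact that (10) is defined for small $h$, follow by induction from
$$|x_{i+1}|\le B_0\big(2|x_i|+(|v_i|+1)|\sigma_i|+\delta h\big),$$
$$|x_{i+1}-x'_{i+1}|\le B_0\big(2|x_i-x_i'|+\sup|R_i-R_i'|\big).$$

Given $\varepsilon'>0$, the flow maps in (10) and $F$ are smoothable on a fixed ball, with differentials within $\varepsilon'$ of their containers. For small $h$, this ball contains all their arguments. The $R_i$ are smoothable with differentials of norm at most $\delta$.

Compose these approximations. As $\varepsilon',\delta\to0$, the resulting differentials come uniformly close to the maps obtained from (10) by deleting the $R_i$, replacing $F$ by some $\lambda\in\Lambda$, and replacing each flow map by some $P^{L_i}_{\tau_{i+1},\tau_i}$. These maps belong to $\mathcal Q$, because the $L_i$ can be concatenated. □

**Needles that slide.** The endpoint of an interval needle need not be strictly differentiable with respect to the switching times. The next lemma shows that, for most switching times, it agrees with a model of the form (10).

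Given $\rho\ge0$, let $\tilde f_i$ be the convolution in $x$ of $f_{u_i}$ with a standard mollifier of radius $\rho$, with $\tilde f_i=f_{u_i}$ if $\rho=0$. For a measurable $E\subseteq J_i$, start from $x$ at time $\tau_i$ and follow $\tilde f_i$ on $E$ and $g$ on $J_i\setminus E$. If $\xi$ is the resulting arc, put
$$\Psi_i(x,E)=\phi_{\tau_i,\tau_i+h}(\xi(\tau_i+h)).$$

**Lemma 4.2** *Assume (A$_\omega$), and let $0<\delta<1$. There is $C_\delta>0$ such that, for small $h$ and $\rho=\rho_\omega(C_\delta h)$, the maps $\Psi_i$ are defined for $|x|\le Bh$ and the following hold.*

*(i) On a ball independent of $h$, we have $|\tilde f_i-f_{u_i}|\le\kappa_{u_i}(t)\omega(\rho)$, and $\tilde f_i(\cdot,t)$ has a Lipschitz constant whose integral over $J_i$ is at most $1$.*

*(ii) There are measurable sets $Z_i\subseteq[0,h]$ with $|Z_i|\ge(1-\delta)h$, and $\delta$-Lipschitz maps $R_i:\mathbb R^{m+2}\to\mathbb R^m$ with $|R_i(0,0,t)|\le\delta h$ for $t\in[0,h]$, such that*
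$$\Psi_i\big(x,[\tau_i+t,\tau_i+t+\sigma_i]\big)=x+\sigma_iv_i+R_i(x,\sigma_i,t)$$
*whenever $|x|\le Bh$, $\sigma_i\ge0$, $t\in Z_i$ and $t+\sigma_i\in Z_i$.*

*(iii) There are measurable sets $E_i(\sigma_i)\subseteq J_i$, and $\delta$-Lipschitz maps $\hat R_i:\mathbb R^{m+1}\to\mathbb R^m$ with $\hat R_i(0,0)=0$, such that*
$$\Psi_i(x,E_i(\sigma_i))=x+\sigma_iv_i+\hat R_i(x,\sigma_i)\qquad\text{for }|x|\le Bh,\ 0\le\sigma_i\le h/2.$$

*Proof.* Let $\bar v=1+\max_i|v_i|$, $\alpha=\delta/(18\bar v)$ and $B'=5(B+\bar v)$. We drop the index $i$.

The bound on $\tilde f-f_u$ is immediate. If $\rho>0$, then $\tilde f(\cdot,t)$ has Lipschitz constant
$$c_m\kappa_u(t)\,\omega(\rho)/\rho=c_m\kappa_u(t)/(C_\delta h),$$
where $c_m\ge1$ depends only on the mollifier. The last expression is also a Lipschitz constant when $\rho=0$, because then $\omega(r)\le r/(C_\delta h)$. By (8), we can fix $C_\delta$ so large that, for small $h$, the fields $\tilde f$ and $g$ have a common Lipschitz constant whose integral over $J$ is at most $\alpha$. This proves (i).

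Put
$$\theta(t)=\sup_{|x|\le B'h}|\tilde f(x,t)-g(x,t)-v|.$$
Since $\omega(\rho)\to0$, (8) gives $\int_J\theta=o(h)$. While $|\xi|\le B'h$, we have $|\dot\xi|\le\kappa|\xi|+|v|+\theta$. So for small $h$, an arc starting from $|x|\le Bh$ stays within $2(B+\bar v)h$ of $0$. The backward flow of $g$ at most doubles this bound. Thus $\Psi$ is defined.

Let $\xi,\xi'$ correspond to $(x,E),(x',E')$, and set
$$\Sigma=|x-x'|+|v|\,|E\triangle E'|+\int_{E\triangle E'}\theta.$$
The derivative of $\xi-\xi'$ is the sum of $(1_E-1_{E'})(\tilde f-g)(\xi',t)$ and a term of $L^1$ norm at most $\alpha\|\xi-\xi'\|_\infty$. Hence $\|\xi-\xi'\|_\infty\le2\Sigma$. The backward flow then changes the difference by at most $4\alpha\Sigma$. Therefore
$$\big|\Psi(x,E)-\Psi(x',E')-(x-x')-(|E|-|E'|)v\big|\le6\alpha\Sigma+\int_{E\triangle E'}\theta.$$
In particular, if $|E\triangle E'|\le d$ and $\int_{E\triangle E'}\theta\le\alpha d$, the left side is at most
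$$6\alpha|x-x'|+6\alpha\bar v\,d.\tag{11}$$

Let $Z$ be the set of $t\in[0,h]$ such that $\int_I\theta\le\alpha|I|$ for every interval $I\subseteq J$ containing $\tau+t$. The Hardy-Littlewood maximal inequality gives
$$|[0,h]\setminus Z|\le3\alpha^{-1}\int_J\theta=o(h).$$
Define $R$ by the identity in (ii), on the set of triples specified there. For two such triples, $E\triangle E'$ is covered by the interval joining the two left endpoints and the interval joining the two right endpoints. These endpoints lie in $\tau+Z$, so (11) applies with $d=2|t-t'|+|\sigma-\sigma'|$.

Thus $R$ is Lipschitz with constant $18\alpha\bar v=\delta$. Kirszbraun's theorem extends it to $\mathbb R^{m+2}$ with the same constant. Since $R(0,0,t)=0$ on the nonempty set $Z$, we have $|R(0,0,t)|\le\delta h$ on $[0,h]$. This proves (ii).

For (iii) we use the measurable needles of [16]. The set $\{t\in J:\theta(t)\le\alpha\}$ has measure at least $h/2$ for small $h$. Let $E(\sigma)$ be an initial portion of it of measure $\sigma$. Then (11) applies with $d=|\sigma-\sigma'|$, and we extend as before. □

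Given sets $E_i\subseteq J_i$, let $\tilde\xi$ start from $0$ and follow $\tilde f_i$ on $E_i$ and $g$ elsewhere. Then
$$\tilde\xi(\tau_{i+1})=\phi_{\tau_{i+1},\tau_i}\big(\Psi_i(\tilde\xi(\tau_i),E_i)\big).$$
Suppose that $|\sigma|<h$ and that the $E_i$ are as in (ii), with a common $t$, or as in (iii). Let $R$ denote the family $R_i(\cdot,\cdot,t)$ or $\hat R_i$, respectively. Induction, using $|x_i|\le Bh$, gives $\tilde\xi(\tau_i)=x_i$. Hence
$$F(\tilde\xi(b))=\Phi^R(\sigma),\qquad\|\tilde\xi\|_\infty=O(h).\tag{12}$$

## 5 The maximum principle

We keep (A1)–(A3), and add a target $S\subseteq\mathbb R^n$ and a class $\mathcal U\ni\eta_*$ of admissible controls.

**(A4)** *$\mathcal C$ is a WDC approximating multicone at $0$ of a set $S_0\ni0$, and $D$ is a convex cone in $\mathbb R^n$. There is a continuous map $\Gamma$, from a neighborhood of $(0,0)$ in $S_0\times D$ to $S$, such that $\Gamma(y,d)=y+d+o(|y|+|d|)$.*

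**(A5)** *For every finite sequence $\mathbf u=(u_1,\dots,u_k)$ in $U$, the control obtained from $\eta_*$ by inserting $u_i$ on $I_i$ is admissible whenever $I_1,\dots,I_k$ are disjoint compact intervals of sufficiently small total length.*

The targets of [16] correspond to $S_0=S$ and $D=\{0\}$. We call them *targets of Type L*. When $S_0=\{0\}$, (A4) says that $D$ is a Boltyanskii approximating cone of $S$.

### 5.1 The maximum principle for set separation

A *multiplier* for a covector $\mu\in\mathbb R_n$ is a triple $(\pi_0,\nu,\pi)$ such that $\pi_0\ge0$, $(\nu,\pi)$ is an adjoint pair, and the following hold.

I. **Hamiltonian inequalities:** $\pi(\tau)f_u(0,\tau)\le\pi(\tau)f_*(0,\tau)$ for all $(u,\tau)\in\mathcal L$.

II. **Transversality:** $\pi_0\mu-\nu\in\mathcal C^\perp\cap D^\perp$.

III. **Nontriviality:** $(\pi_0,\nu)\ne(0,0)$.

A covector $\nu$ is *singular* if it vanishes on $D$ and belongs to an adjoint pair with $\pi(\tau)v_u(\tau)=0$ for all $(u,\tau)\in\mathcal L$. The *corank* is the least dimension of a subspace of $\mathbb R^n$ that is annihilated by no nonzero singular covector. If $\Lambda$ and the sets $\partial_xg(0,t)$ are singletons, the singular covectors form a linear space and the corank is its dimension. For targets of Type L, the corank does not depend on the target.

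Let $\mathcal R$ be the set of endpoints of admissible trajectories starting from $0$. Let $\mathcal E(\mathbf u,C,s)$ be the set of points $F(\xi(b))$ for those trajectories whose control is as in (A5) and which satisfy
$$|I_i|\le Cs,\qquad\|\xi\|_\infty\le Cs,\qquad\mu F(\xi(b))\ge s.$$

**Theorem 5.1** *Assume (A1)–(A5), and let $\mu\ne0$ be a covector that has no multiplier. In each of the following cases, there are $\mathbf u$ and $C,\bar s>0$ for which the stated conclusion holds.*

*(a) If the corank is at most one, then $\mathcal E(\mathbf u,C,s)$ meets $S$ for every $s\in\,]0,\bar s]$.*

*(b) If (A$_\omega$) holds and the target is of Type L, then for every $s\in\,]0,\bar s]$ there are $y\in\mathcal E(\mathbf u,C,s)$ and $y'\in S$ with*
$$|y-y'|\le C\rho_\omega(Cs).$$
*In particular, if $\omega(r)=r$, then $\mathcal E(\mathbf u,C,s)$ meets $S$ for all small $s$, whatever the corank.*

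*(c) If, in case (b), $\omega(r)=r$ and (A5) holds with measurable sets in place of intervals, then there is a Lipschitz arc $\zeta:[0,\bar s]\to F(\mathcal R)\cap S$ with $\zeta(0)=0$ and $\mu\zeta(s)\ge s$.*

*Consequently, under the hypotheses of (a), or those of (b) with $\omega(r)=r$, if $0$ is an isolated point of $F(\mathcal R)\cap S$ then every $\mu\ne0$ has a multiplier.*

**Remark 5.2** Part (c) recovers [16, Theorem 5.1]. Part (a) recovers the Type T principle with a Boltyanskii cone, with no assumption on the corank. Indeed, take $S_0=\{0\}$ and $\mathcal C=\{\{0\}\}$. Any nonzero singular covector then gives a multiplier with $\pi_0=0$, so the absence of multipliers forces corank zero. The new assertions are (b), and (a) for general $\mathcal C$.

*Proof of Theorem 5.1.*

**Step 1: a finite set of needles.** Let $\mathcal K_1$ be the compact set of triples $(\pi_0,\nu,\pi)$ such that $(\nu,\pi)$ is an adjoint pair, $\pi_0\ge0$, $\pi_0+|\nu|=1$, and $\pi_0\mu-\nu\in\mathcal C^\perp$. Each member violates I, or satisfies $(\pi_0\mu-\nu)d>0$ for some $d\in D$. These are open conditions. So there are pairs $(u_i,\tau_i)\in\mathcal L$, $1\le i\le k$, and vectors $d_1,\dots,d_{k'}\in D$ such that, with $v_i=v_{u_i}(\tau_i)$,
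$$\sum_i\big(\pi(\tau_i)v_i\big)_++\sum_j\big((\pi_0\mu-\nu)d_j\big)_+>0\qquad\text{on }\mathcal K_1.\tag{13}$$
If $D=\{0\}$, we take $k'=0$.

In case (a), choose $w$ such that $\nu w\ne0$ for every nonzero singular $\nu$. The set $\mathcal K_2$ of adjoint pairs with $|\nu|=1$ and $\nu w=0$ is compact. After enlarging the two finite families, we also have
$$\sum_i|\pi(\tau_i)v_i|+\sum_j|\nu d_j|>0\qquad\text{on }\mathcal K_2.\tag{14}$$

By compactness, (13) and (14) survive small changes of the $(\tau_i,v_i)$. Since $\tau_i$ is a Lebesgue point of $v_{u_i}$, the pair $(\tau,v_{u_i}(\tau))$ lies in any given neighborhood of $(\tau_i,v_i)$ for a set of $\tau$ of positive measure. We may therefore assume that the pairs $(u_i,\tau_i)$ are regular and that $\tau_1<\dots<\tau_k$. This fixes $\mathbf u$, and Section 4 applies.

**Step 2: transversality.** Let $K,\mathcal G,\Lambda_0$ be the data that define $\mathcal C$. Put
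$$X=K\times\mathbb R_+^k\times\mathbb R_+^{k'}\times\mathbb R_+,\qquad q=(z,\sigma,\beta,\sigma_0),\qquad d(\beta)=\sum_j\beta_jd_j.$$
For maps $\Phi$ and $G$, define
$$A[\Phi,G](q)=\big(\Phi(\sigma)-G(z)-d(\beta),\ \ \mu\Phi(\sigma)-\sigma_0\big).$$
Let $\mathcal A=\{A[Q,\lambda_0]:Q\in\mathcal Q,\ \lambda_0\in\Lambda_0\}$.

We verify (4). Each cone $T^B_qX$ contains $T^B_zK\times\{0\}$ and $\{0\}\times\mathbb R_+^{k+k'+1}$. So a member of $N_0X$ has its first block in $N_0K$, and its other entries are nonpositive. Suppose that $p=(\nu',\pi_0)\ne0$ and $pA[Q,\lambda_0]\in N_0X$. With $\nu=\nu'+\pi_0\mu$, we obtain
$$(\pi_0\mu-\nu)\lambda_0\in N_0K,\qquad\nu Q\le0,\qquad(\pi_0\mu-\nu)d_j\le0,\qquad\pi_0\ge0.$$
Also $(\pi_0,\nu)\ne0$. After normalization, (2) and (9) give a member of $\mathcal K_1$ that contradicts (13). Thus (4) holds. In case (a), (9) and (14) likewise give (6).

If $\Phi$ is $\mathcal Q^{\varepsilon}$-smoothable and $G$ is $\Lambda_0^{\varepsilon}$-smoothable on balls of radius $h$, then $A[\Phi,G]$ is $\mathcal A^{(2+|\mu|)\varepsilon}$-smoothable on $\mathbb B(h)$. Lemma 4.1 therefore gives the following.

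(∗) *For each $\varepsilon>0$ there is a Lipschitz selection $G$ of $\mathcal G$ near $0$, with $G(0)=0$, such that $A[\Phi^R,G]$ is $\mathcal A^\varepsilon$-smoothable on $\mathbb B(h)$ whenever $\delta,h$ are small enough and $R$ is $(\delta,h)$-small.*

**Step 3: proof of (a).** Take $\varepsilon$ from Theorem 3.3 and $G$ from (∗). Let $A=A[\Phi^0,G]$, where $\Phi^0$ corresponds to $R=0$. Then $A(0)=0$.

Put $B_1=B_0(1+\sum_i|v_i|)$ and $\bar\kappa=2\kappa+\kappa_*+\sum_i\kappa_{u_i}$. Let $\mathcal Z$ be the set of arcs $\chi:[a,b]\to\mathbb R^m$ such that
$$\|\chi\|_\infty\le B_1h,\qquad|\chi(t')-\chi(t)|\le\int_t^{t'}\bar\kappa\quad\text{for }t<t'.$$
It is a compact convex subset of $C^0$.

For $q\in X\cap\mathbb B(h)$, let $\eta_\sigma$ insert $u_i$ on $I_i=[\tau_i,\tau_i+\sigma_i]$. For $\chi\in\mathcal Z$, let $\mathcal T(q,\chi)$ be the solution $\xi$ of
$$\dot\xi=g(\xi,t)+\psi(t),\qquad\xi(a)=0,$$
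where
$$\psi(t)=f(\chi(t),\eta_\sigma(t),t)-g(\chi(t),t).$$
By (A2) and (8),
$$\Big\|\psi-\sum_i1_{I_i}v_i\Big\|_{L^1}=o(h).\tag{15}$$
For small $h$, Gronwall's inequality gives $\|\xi\|_\infty\le B_0\|\psi\|_{L^1}\le B_1h$, and then $|\dot\xi|\le\bar\kappa$. So $\mathcal T$ takes values in $\mathcal Z$. By dominated convergence, $\psi\in L^1$ depends continuously on $(\sigma,\chi)$. Hence $\mathcal T$ is continuous.

We have $\Phi^0(\sigma)=F(\xi^0(b))$, where
$$\xi^0(t)=\sum_{\tau_i\le t}\sigma_iv_i+\int_a^tg(\xi^0(t'),t')\,dt'.$$
The function
$$\iota(t)=\sum_i|I_i\cap[a,t]|\,v_i-\sum_{\tau_i\le t}\sigma_iv_i$$
is $O(h)$ and vanishes outside $\bigcup_iJ_i$. So $\int_a^b\kappa|\iota|=o(h)$. By (15), the function $\Delta=\xi-\xi^0-\iota$ satisfies $|\Delta(t)|\le\int_a^t\kappa|\Delta|+o(h)$. It follows that $F(\xi(b))-\Phi^0(\sigma)=o(h)$.

Together with (A4), this shows that the continuous map
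$$e(q,\chi)=F(\xi(b))-\Gamma(G(z),d(\beta))-A'(q)$$
is $o(h)$. So Theorem 3.3 applies for every small $h$.

At the resulting point, $\xi=\chi$, which means that $\xi$ is a trajectory for $\eta_\sigma$. This control is admissible for small $h$. Furthermore,
$$F(\xi(b))=\Gamma(G(z),d(\beta))\in S,\qquad\mu F(\xi(b))\ge\varepsilon h+\sigma_0-o(h)\ge\varepsilon h/2.$$
Taking $s=\varepsilon h/2$ proves (a).

**Step 4: proof of (b).** Take $c$ from Lemma 3.1, and take $G$ from (∗) with $\varepsilon=c$. Fix $\delta$ small enough for (∗) and such that
$$(1+|\mu|)B\delta\le c/8,\qquad3k\delta<1/4.$$
For small $h$, take $\rho$, $Z_i$ and $R_i$ from Lemma 4.2. For $t\in[0,h]$, let $\Phi_t$ be the map (10) built from the $R_i(\cdot,\cdot,t)$, and let $A_t=A[\Phi_t,G]$. Each $A_t$ is $\mathcal A^c$-smoothable on $\mathbb B(h)$. By Lemma 4.1,
$$|A_0(0)|\le ch/8,\qquad|A_t-A_{t'}|\le c|t-t'|/8.$$

Lemma 3.1 gives $q_0\in X$ with $|q_0|\le h/4$ and $A_0(q_0)=(0,ch/8)$. Lemma 3.2 continues it to a $\frac18$-Lipschitz path $q(t)\in X$ with
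$$A_t(q(t))=(0,ch/8),\qquad|q(t)|<h/2\qquad\text{for }0\le t\le h/4.$$

Each function $t\mapsto t+\sigma_i(t)$ takes values in $[0,h]$, is increasing, and has an inverse with Lipschitz constant at most $8/7$. Hence the set of $t$ such that $t\notin Z_i$ or $t+\sigma_i(t)\notin Z_i$ for some $i$ has measure at most $3k\delta h<h/4$. Choose $t\in[0,h/4]$ outside this set, and put
$$I_i=[\tau_i+t,\ \tau_i+t+\sigma_i(t)].$$
Let $\tilde\xi$ follow $\tilde f_i$ on $I_i$ and $g=f_*$ elsewhere. By (12),
$$y':=F(\tilde\xi(b))=\Phi_t(\sigma(t))=G(z(t))\in S,\qquad\mu y'\ge ch/8.$$

Now insert $u_i$ on $I_i$ in the original system. This control is admissible for small $h$. Carathéodory's theorem provides a maximal solution $\xi$ starting from $0$. As long as it stays in a fixed ball, Lemma 4.2(i), Gronwall's inequality, (8) and (3) give
$$|\xi-\tilde\xi|\le B_0\exp(k)\,\omega(\rho)\sum_i\int_{J_i}\kappa_{u_i}\le C'h\,\omega(\rho)=C'\rho/C_\delta,$$
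with $C'$ independent of $h$. Thus $\xi$ is defined on $[a,b]$, and $\|\xi\|_\infty=O(h)$.

The point $y=F(\xi(b))$ satisfies $|y-y'|\le C''\rho_\omega(C_\delta h)=o(h)$, with $C''$ independent of $h$. In particular, $\mu y\ge ch/16$ for small $h$. Taking $s=ch/16$ proves (b).

**Step 5: proof of (c).** Keep $c,G,\delta$ from Step 4, and fix a small $h$. Now $\rho=0$. The map $A=A[\Phi^{\hat R},G]$ vanishes at $0$. Lemma 3.2, applied to $A_s=A-(0,s)$, gives a Lipschitz path $q(s)\in X$ with
$$q(0)=0,\qquad|q(s)|\le h/2,\qquad A(q(s))=(0,s)\qquad\text{for }0\le s\le ch/2.$$
By Lemma 4.2(iii) and (12), $\zeta(s)=G(z(s))$ is the required arc. □

### 5.2 The maximum principle for optimal control

Consider the problem of minimizing $\varphi(\xi(b))$ over the admissible trajectories with $F(\xi(b))\in S$. Let $\varphi$ be Lipschitz near $0$, with $\varphi(0)=0$. Let $\tilde\Lambda$ be a WDC of $(\varphi,F)$ at $(0,0)$, and let $\Lambda$ be its projection on the second factor. The corank is computed from $F$, $\Lambda$ and $D$ as before, so the cost does not contribute to it.

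**Theorem 5.3** *Assume (A1)–(A5), and suppose that the reference trajectory is optimal among the feasible trajectories uniformly close to it. Assume either that the corank is at most one, or that the target is of Type L and (A$_\omega$) holds with $\omega(r)=r$. Then there are $\pi_0\ge0$, $\nu\in\mathbb R_n$, $(\vartheta,\lambda)\in\tilde\Lambda$, and a measurable selection $L$ of $\partial_xg(0,\cdot)$ such that*
$$(\pi_0,\nu)\ne(0,0),\qquad-\nu\in\mathcal C^\perp\cap D^\perp,$$
*and the solution of $\dot\pi=-\pi L$, $\pi(b)=\nu\lambda-\pi_0\vartheta$ satisfies I.*

*Proof.* We apply Theorem 5.1 to the map $(\varphi,F)$, the target $\mathbb R\times S$, and $\mu=(-1,0)$.

In the first case, describe the target by the set $\{0\}\times S_0$, the multicone $\{\{0\}\times C:C\in\mathcal C\}$, the cone $\mathbb R\times D$, and the map $((0,y),(r,d))\mapsto(r,\Gamma(y,d))$. The new singular covectors are the $(0,\nu)$ with $\nu$ singular, so the corank is still at most one.

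In the second case, use the multicone $\{\mathbb R\times C:C\in\mathcal C\}$. It arises from $[-1,1]\times K$ and the product of the identity with $\mathcal G$, so the new target is of Type L.

Optimality excludes the intersections given by Theorem 5.1. Hence there is a multiplier $(\pi_0,(\nu_0,\nu),\pi)$. In both cases, II says that $\nu_0=-\pi_0$ and $-\nu\in\mathcal C^\perp\cap D^\perp$. The remaining conclusions follow. □

### 5.3 The corank and the order of contact are sharp

**Theorem 5.4** *Let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a system in $\mathbb R^5$ satisfying (A1)–(A3) and (A$_\omega$), with $f_*=0$, $F$ the identity, and all measurable controls admissible, whose corank for targets of Type L is two. There are also a covector $\mu\ne0$ and closed sets $S_1,S_2$ such that:*

*(i) $\mathcal R\cap S_1=\mathcal R\cap S_2=\{0\}$;*

*(ii) $\mu$ has no multiplier for the Mordukhovich multicone of $S_1$, and none for the Clarke multicone of $S_2$;*

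*(iii) $\operatorname{dist}(P,S_1)\ge\frac1{40}\rho_\omega(\mu P/4)$ for every $P\in\mathcal R$ with $\mu P$ positive and small.*

*Proof.*

**The system.** Write the state as $(x,y,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, and let $\mu(x,y,z)=z$. Put $V(x)=\omega(|x|)x/|x|$ and $V(0)=0$. For $|x'|\le|x|$ and $0<d=|x-x'|$, we have $d\le2|x|$, and concavity gives
$$|V(x)-V(x')|\le\omega(d)+2d\,\omega(|x|)/|x|\le5\omega(d).$$
The controls are $(u',u'')\in\mathbb R^2\times\mathbb R$, with $|u'|\le1$ and $0\le u''\le1$. The dynamics is
$$(\dot x,\dot y,\dot z)=\begin{cases}(u',0,0),&0\le t<1,\\(0,\ u''V(x),\ u''),&1\le t\le2.\end{cases}$$
The reference control is $0$, and $\Lambda$ consists of the identity. The reachable set is
$$\mathcal R=\{(x,zV(x),z):|x|\le1,\ 0\le z\le1\}.$$
Adjoint covectors are constant. Condition I says that $\nu_x=0$ and $\nu_z\le0$. The singular covectors are the $(0,\nu_y,0)$, so the corank is two.

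**The targets.** Our assumption on $\omega$ makes $\rho_\omega$ positive. Choose $z_0\in\,]0,1]$ such that $\rho_\omega(z)\le z$ on $]0,z_0]$. Fix $j\in\{1,2\}$, and for $0<z\le z_0$ put
$$r(z)=\frac1z\int_0^z\rho_\omega(t^j)\,dt,\qquad\hat r(z)=z\,\omega(r(z)).$$
Both functions are positive, continuous and nondecreasing. By (3),
$$\tfrac12\rho_\omega\big((z/2)^j\big)\le r(z)\le\rho_\omega(z^j)\le z,\qquad r(z)\le z^{j-1}\hat r(z).\tag{16}$$
Also $r(z)=o(z)$, and $0\le r'(z)\le\rho_\omega(z)/z=\omega(\rho_\omega(z))$ almost everywhere. So near any $z\in\,]0,z_0/2[$, the function $r$ is Lipschitz with constant $\epsilon(z)=\omega(\rho_\omega(2z))$. This constant tends to $0$ with $z$, and we set $\epsilon(0)=0$.

Let $\gamma(t)=\min\{1,\max\{0,2t-1\}\}$. Let $\angle(x,y)\in[0,\pi]$ be the angle between $x$ and $y$, with $\angle(x,0)=0$. Define
$$S_j=\{(0,y,0):y\in\mathbb R^2\}\cup\Big\{(x,y,z):0<z\le z_0,\ |x|=r(z),\ \angle(x,y)\ge\gamma\big(|y|/\hat r(z)\big)\Big\}.$$
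This set is closed, since $r(z)\to0$ as $z\downarrow0$ and the angle condition is void when $|y|\le\hat r(z)/2$.

**Tangent vectors.** Let $(x,y,z)\in S_j$ with $z<z_0/2$, and let $\dot y\in\mathbb R^2$ and $\dot z\ge0$. We claim that $S_j$ has a Bouligand tangent vector $(\dot x,\dot y,\dot z)$ at this point with
$$|\dot x|\le4z^{j-1}|\dot y|+\epsilon(z)\dot z.\tag{17}$$

Put $y_t=y+t\dot y$ and $z_t=z+t\dot z$. If $z=0$, we can take $\dot x=0$. This is clear when $\dot z=0$. When $\dot z>0$, choose $x_t$ of length $r(z_t)=o(t)$, opposite to $y_t$ if $y_t\ne0$.

If $z>0$, first rescale $x$ to length $r(z_t)$. This moves it by at most $\epsilon(z)t\dot z$. If $|y|<\hat r(z)/2$, nothing more is needed for small $t$. Otherwise, rotate $x$ away from $y_t$ until the angle condition holds, which is possible because $\gamma\le1<\pi$. Since $\hat r(z_t)\ge\hat r(z)$, the required angle of rotation is at most
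$$\angle(y,y_t)+\frac{2t|\dot y|}{\hat r(z)}\le\frac{4t|\dot y|}{\hat r(z)}+o(t).$$
By (16), any limit point of the resulting difference quotients satisfies (17).

**Proof of (ii).** By (17), Bouligand normals at points near $0$ satisfy
$$p_y\dot y+p_z\dot z\le|p_x|\,(4|\dot y|+\dot z)\qquad\text{for all }\dot y\text{ and all }\dot z\ge0.$$
The same then holds for $p\in N_0S_j$. For $j=2$, (17) also shows that the Clarke tangent cone at $0$ contains $\{0\}\times\mathbb R^2\times\mathbb R_+$. Thus, for both multicones in (ii),
$$(0,p_y,p_z)\in\mathcal C^\perp\quad\Longrightarrow\quad p_y=0,\ p_z\le0.$$
A multiplier would have $\nu_x=0$, $\nu_z\le0$ and $(0,-\nu_y,\pi_0-\nu_z)\in\mathcal C^\perp$. This forces $\nu=0$ and $\pi_0=0$, contrary to III.

**Proof of (i) and (iii).** Let $P=(x,y,z)\in\mathcal R$, and let $P'=(x',y',z')\in S_j$ with $z'>0$. Suppose that $|P-P'|\le r(z')/20$. By (16), $r(z')\le\min\{z',\hat r(z')\}$. Hence $|x|\ge0.95\,r(z')$ and $z\ge0.95\,z'$. By concavity,
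$$|y|=z\,\omega(|x|)\ge0.9\,\hat r(z').$$
So $|y'|\ge0.85\,\hat r(z')$, and the definition of $S_j$ gives $\angle(x',y')\ge0.7$.

On the other hand, $y$ is a positive multiple of $x$. Therefore
$$\angle(x',y')\le\angle(x',x)+\angle(y,y')\le\arcsin\tfrac1{20}+\arcsin\tfrac1{18}<0.2.$$
This contradiction shows that $|P-P'|>r(z')/20$. The only common point of $\mathcal R$ and $S_j$ with $z=0$ is the origin, so (i) follows.

Finally, let $j=1$ and $0<z\le z_0$. Points of $S_1$ with $z'\le z/2$ are at distance at least $z/2$ from $P$, and the others are at distance at least $r(z/2)/20$. By (16), both numbers are at least $\rho_\omega(z/4)/40$. This proves (iii). □

Theorems 5.1 and 5.4 thus determine which moduli may replace the Lipschitz condition on the non-reference fields in [16]. For unrestricted corank and arbitrary closed targets, with either the Clarke or the Mordukhovich cone, local separation implies the maximum principle for all systems of modulus $\omega$ if and only if $\omega(r)=O(r)$. In corank at most one, it does so for every modulus.

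## References

[1] Acerbi, E., and N. Fusco, "Semicontinuity problems in the calculus of variations." Arch. Rational Mech. Anal. **86** (1984), pp. 125–145.

[2] Arutyunov, A. V., and R. B. Vinter, "A simple 'finite approximations' proof of the Pontryagin maximum principle under reduced differentiability hypotheses." Set-Valued Anal. **12** (2004), pp. 5–24.

[3] Aubin, J.-P., and A. Cellina, *Differential Inclusions.* Springer-Verlag, Berlin, 1984.

[4] Bates, S., W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, "Affine approximation of Lipschitz functions and nonlinear quotients." Geom. Funct. Anal. **9** (1999), pp. 1092–1127.

[5] Bressan, A., "On the intersection of a Clarke cone with a Boltyanskii cone." SIAM J. Control Optim. **45** (2007), pp. 2054–2064.

[6] Clarke, F. H., "The maximum principle under minimal hypotheses." SIAM J. Control Optim. **14** (1976), pp. 1078–1091.

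[7] Clarke, F. H., *Necessary Conditions in Dynamic Optimization.* Mem. Amer. Math. Soc. **173**, no. 816, 2005.

[8] Ioffe, A. D., "Metric regularity. Theory and applications: a survey." arXiv:1505.07920, 2015.

[9] Ioffe, A. D., "Towards the theory of strong minimum. A view from variational analysis." arXiv:1904.10647, 2019.

[10] Mordukhovich, B. S., *Variational Analysis and Generalized Differentiation, I and II.* Springer-Verlag, Berlin, 2006.

[11] Motta, M., M. Palladino, and F. Rampazzo, "Minimizers that are not impulsive minimizers and higher order abnormality." arXiv:2603.11302, 2026.

[12] Pontryagin, L. S., V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes.* Wiley, New York, 1962.

[13] Sussmann, H. J., "A strong version of the Łojasiewicz maximum principle." In *Optimal Control of Differential Equations*, N. H. Pavel, ed., Marcel Dekker, New York, 1994, pp. 293–309.

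[14] Sussmann, H. J., "New theories of set-valued differentials and new versions of the maximum principle of optimal control theory." In *Nonlinear Control in the Year 2000*, Springer-Verlag, London, 2000, pp. 487–526.

[15] Sussmann, H. J., "On the validity of the transversality condition for different concepts of tangent cone to a set." In *Proc. 45th IEEE Conference on Decision and Control*, 2006.

[16] Sussmann, H. J., "Set separation, approximating multicones, and the Lipschitz maximum principle." J. Differential Equations **243** (2007), pp. 448–488.

[17] Vinter, R. B., *Optimal Control.* Birkhäuser, Boston, 2000.

[18] Warga, J., "Optimization and controllability without differentiability assumptions." SIAM J. Control Optim. **21** (1983), pp. 837–855.
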